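\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\allowdisplaybreaks

\begin{document}
\title{Smoothness and Common Randomness in Multiple-Output Channel Simulation of Positive Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice knows a pdf $f$ over $[0,1]^d$ whose logarithm lies in a fixed $\beta$-H\"older ball. She shares $R$ random bits with Bob, and sends him a prefix-free codeword from which he generates $n$ i.i.d.\ samples of $f$. We determine the optimal worst-case expected codeword length up to constant factors, for every fixed $\beta$ and $d$, all large $n$ and all $R$. When $\beta>d/2$, the length has order $n^{d/(2\beta+d)}$ regardless of $R$. When $\beta\le d/2$, common randomness changes the growth rate. Without it, the length has order $\Phi_n=n^{1-\beta/d}$ if $\beta<d/2$. If $\beta=d/2$, it has order $\Phi_n=\sqrt n\log n$ for odd $d$ and $\Phi_n=\sqrt{n\log n}$ for even $d$. With $R$ shared bits, it has order $n^{d/(2\beta+d)}+\Phi_n^2/(\Phi_n+R)$. Our scheme produces exact samples, while our lower bounds allow any fixed total variation error below $1$.
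\end{abstract}

\section{Introduction}

In channel simulation, an encoder that sees the input of a channel sends a message that lets a decoder produce the output. For many independent uses of a fixed channel, the required rate depends on the common randomness available. It equals the mutual information when common randomness is unlimited \cite{bsst,winter}, and Wyner's common information \cite{wyner} when there is none. Cuff \cite{cuff} and Bennett et al.\ \cite{bdhsw} found the whole trade-off for simulation in total variation. Exact simulation was studied by Kumar, Li and El Gamal \cite{kle}. Its trade-off was found by Yu and Tan \cite{yutan} for the doubly symmetric binary source, and by Yu \cite{yu} for general finite alphabets.

Choi and Li \cite{choili} introduced multiple-output channel simulation, in which there is only one input, a distribution $P$, and the decoder must produce $n$ i.i.d.\ samples of it. The cost can then be sublinear in $n$. For example, they achieved $O(\sqrt n\log n)$ bits without common randomness for bounded non-increasing pdfs over $[0,1]$. They left lower bounds and common randomness for future work. Kobus, Tung and G\"und\"uz \cite{kobus} studied the communication of many samples over a finite alphabet with unlimited common randomness.

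For a fixed memoryless channel over finite alphabets, common randomness saves at most a constant factor. Once the cost is sublinear, it might change the growth rate itself. This leads to the question of this paper. \emph{How smooth must a density be for its samples to cost the same with and without common randomness, and how do shared bits trade against transmitted bits below that smoothness?}

The setting is as follows. Fix an integer $d\ge1$ and $\beta,B>0$. With $\beta'=\lceil\beta\rceil-1$, the H\"older norm over $[0,1]^d$ is
\[
\|u\|_\beta=\max_{|\alpha|\le\beta'}\|\partial^\alpha u\|_\infty+\max_{|\alpha|=\beta'}\sup_{x\ne y}\frac{|\partial^\alpha u(x)-\partial^\alpha u(y)|}{|x-y|^{\beta-\beta'}}.
\]
Let $\mathcal P$ be the class of pdfs $f$ over $[0,1]^d$ with $\|\ln f\|_\beta\le B$. These pdfs are bounded away from zero. The two parties share $S$, uniform over $\{0,1\}^R$, and each has unlimited private randomness. Given $f\in\mathcal P$ and $S$, the encoder sends a codeword $W$ from a prefix-free code, which may depend on $S$. Given $(S,W)$, the decoder outputs $X^n=(X_1,\ldots,X_n)$. The scheme has error $\epsilon$ if, for every $f\in\mathcal P$, the law of $X^n$ is within total variation distance $\epsilon$ of $f^{\otimes n}$. Let $L_n^*(R,\epsilon)$ be the infimum of $\sup_f\E(L(W))$ over such schemes, where $L(W)$ is the length of $W$. The model of \cite{choili} corresponds to $R=0$ and $\epsilon=0$.

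Define
\[
\rho_n=n^{\frac d{2\beta+d}},\qquad
\Phi_n=\begin{cases}
\rho_n,&\beta>d/2,\\
\sqrt{n\log n},&\beta=d/2,\ d\text{ even},\\
\sqrt n\,\log n,&\beta=d/2,\ d\text{ odd},\\
n^{1-\beta/d},&\beta<d/2.
\end{cases}
\]
Note that $\rho_n=o(\Phi_n)$ and $\sqrt n=o(\Phi_n)$ when $\beta\le d/2$. We prove that, for fixed $d,\beta,B$ and $\epsilon\in[0,1)$,
\begin{equation}
L_n^*(R,\epsilon)\asymp\rho_n+\frac{\Phi_n^2}{\Phi_n+R}\label{eq:main}
\end{equation}
for all large $n$, uniformly in $R\ge0$. Hence common randomness improves the growth rate if and only if $\beta\le d/2$. In that range, order $\Phi_n^2/\rho_n$ shared bits are necessary and sufficient to bring the length down to $O(\rho_n)$.

The order $\rho_n$ for unlimited common randomness is not new. It follows from one-shot simulation bounds \cite{harsha,sfrl} and the redundancy estimates of Yang and Barron \cite{yangbarron}. To our knowledge, the order without common randomness and the trade-off in \eqref{eq:main} are new. The single-letter results above do not give them, since our channel has one infinite-dimensional input. The value $d/2$ is familiar as the smoothness above which H\"older balls are Donsker classes \cite{dudley}. For $\beta=1$ and $d=2$, the length $\Phi_n$ has the order of the random matching cost of Ajtai, Koml\'os and Tusn\'ady \cite{akt}.

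Section \ref{sec:exp} gives a nearly exact scheme for exponential families over a finite set. It combines the likelihood encoder of \cite{cuff} and truncated soft covering as in \cite{yutan} with Poisson auxiliary variables, a device also used in Gibbs sampling \cite{zhang}. Section \ref{sec:smooth} applies this scheme to a multiscale expansion of $\ln f$. It then removes the remaining error by the mixture decomposition of \cite{kle,yutan} and the dyadic decomposition of \cite{dyadic,choili}. Section \ref{sec:lower} proves the lower bound. Its main step bounds an inner product of conditionally independent vectors, in the spirit of lower bounds for the gap-Hamming problem \cite{cr,vidick}. The critical case with even $d$ also uses the stopping idea of \cite{akt}.

The case $R=0$ describes lossy compression of a distribution in the sense of \cite{choili}. For the class $\mathcal P$, a self-contained file from which $n$ exact samples can be drawn needs order $\Phi_n$ bits. Accepting a fixed total variation error saves only a constant factor.

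We write $\log$ for the binary logarithm, $\ln$ for the natural one, $|\cdot|$ for the Euclidean norm, and $[a:b]$ for the integers from $a$ to $b$. In Section \ref{sec:exp}, implied constants are absolute. Elsewhere, the constants $c,C>0$ and those in $O(\cdot),\lesssim,\gtrsim,\asymp$ depend only on $d,\beta,B$, and also on $\epsilon$ in lower bounds. We take $n$ large in terms of these parameters.

\section{$P$ belongs to an exponential family over a finite set}\label{sec:exp}

This section develops the building block of our scheme. Let $\mu$ be a positive pmf over a finite set $\mathcal Y$. Let $Z_k:\mathcal Y\to[0,\infty)$ be finitely many functions with means $\bar Z_k=\E_\mu Z_k>0$. The encoder observes $\theta$ from a finite set $\Theta$ of vectors for which
\[
P_\theta(y)=\mu(y)\exp\Big(\sum_k\theta_kZ_k(y)\Big)
\]
is a pmf. Choose intensities $p_k>0$ such that $|\theta_k|\le p_k/2$ for all $\theta\in\Theta$.

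Let $Y\sim\mu$, and given $Y=y$, let the counts $G_k\sim\mathrm{Poisson}(p_kZ_k(y))$ be independent. Write $\Lambda(g|y)$ for the conditional pmf of $G=(G_k)_k$, $\nu(g)$ for its marginal, and $K(y|g)=\mu(y)\Lambda(g|y)/\nu(g)$ for the posterior. Put
\[
r_\theta(g)=\prod_k(1+\theta_k/p_k)^{g_k}.
\]
The Poisson generating function gives $\sum_g\Lambda(g|y)r_\theta(g)=\exp(\sum_k\theta_kZ_k(y))$. Hence
\begin{equation}
P_\theta(y)=\sum_g\nu(g)\,r_\theta(g)\,K(y|g).\label{eq:mix}
\end{equation}
The kernel $K$ does not depend on $\theta$, so the decoder only needs a count vector with law $\nu r_\theta$. The intensities control the trade-off. Larger ones bring $\nu r_\theta$ closer to $\nu$, which saves communication. They also make $G$ more informative about $Y$, which costs common randomness.

\begin{defn}[Poisson count scheme]\label{def:poisson}
The parameters are $a,t>0$, $\delta\in(0,1)$, a set $\mathcal Y_0\subseteq\mathcal Y$, and a table of count vectors $g_{i,w}$ indexed by $i\in\{0,1\}^R$ and $w\in[1:M]$. Let
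\begin{align*}
A_g&=\{y\in\mathcal Y_0:K(y|g)\le e^{2t}\mu(y)\},\\
\tilde r_\theta(g)&=r_\theta(g)\,\mathbf 1\{r_\theta(g)\le e^a/\delta,\ K(A_g|g)\ge1-\delta\}.
\end{align*}
\begin{enumerate}
\item Encoder: choose $W\in[1:M]$ with probability proportional to $\tilde r_\theta(g_{S,W})$, and send it using $\lceil\log M\rceil$ bits.
\item Decoder: look up $g=g_{S,W}$, and output a sample of $K(\cdot|g)$ conditioned on $A_g$.
\end{enumerate}
\end{defn}

To state its performance, fix $s\in(0,1]$ and define
\[
h(x)=x^{1+s}-(1+s)x+s,\qquad D(y)=\sum_kp_k\bar Z_k\,h\big(Z_k(y)/\bar Z_k\big).
\]

\begin{thm}\label{thm:poisson}
Let $a,b\ge1$ and $0<\delta\le1/20$. Suppose that for every $\theta\in\Theta$,
\begin{enumerate}
\item[(i)] $\E_\mu\exp\big(\sum_k(2\theta_k+\theta_k^2/p_k)Z_k\big)\le e^a$;
\item[(ii)] $P_\theta(\mathcal Y_0)\ge1-\delta^2$;
\item[(iii)] $D(y)\le b$ and $\mu(y)\le e^bP_\theta(y)$ for all $y\in\mathcal Y_0$.
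\end{enumerate}
Then $t$ and the table can be chosen with
\[
R=O\Big(\frac{a+b+\log(1/\delta)}s\Big),\qquad
\log M=O\Big(a+\log\frac1\delta+\log\big(R+\log(|\Theta||\mathcal Y|)\big)\Big),
\]
so that for every $\theta\in\Theta$ and $y\in\mathcal Y$, the decoder outputs $y$ with probability at most $(1+8\delta)P_\theta(y)$.
\end{thm}

\begin{IEEEproof}
We first show that the truncations lose little mass. Let $\Prob_0$ be the law of $(Y,G)$ described above, and let $\Prob_\theta$ have density $r_\theta(G)$ with respect to $\Prob_0$. Under $\Prob_\theta$ we have $Y\sim P_\theta$, and the conditional law of $Y$ given $G$ is still $K$. By the Poisson generating function, the left side of (i) equals $\E_0r_\theta(G)^2=\E_\theta r_\theta(G)$. The Markov and Cauchy--Schwarz inequalities therefore give
\begin{equation}
\Prob_\theta\big(r_\theta(G)>e^a/\delta\big)\le\delta,\qquad
\Prob_\theta(\mathcal E)\le\sqrt{e^a\Prob_0(\mathcal E)}\quad\text{for every event }\mathcal E.\label{eq:change}
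\end{equation}

Let $\bar\Lambda$ be the product of the $\mathrm{Poisson}(p_k\bar Z_k)$ pmfs. Summing the exponential series in each coordinate yields
\[
\sum_g\Lambda(g|y)^{1+s}\bar\Lambda(g)^{-s}=e^{D(y)}.
\]
Take $t=(a+b+\ln(2/\delta^4))/s$. Since $K(y|g)/\mu(y)=\Lambda(g|y)/\nu(g)$,
\begin{align*}
\Prob_0(Y\in\mathcal Y_0\setminus A_G)
&\le\Prob_0\big(Y\in\mathcal Y_0,\ \Lambda(G|Y)>e^t\bar\Lambda(G)\big)+\Prob_0\big(\bar\Lambda(G)>e^t\nu(G)\big)\\
&\overset{(a)}\le e^{b-st}+e^{-t}\le\delta^4e^{-a},
\end{align*}
where $(a)$ uses Markov's inequality twice, together with (iii). By \eqref{eq:change} and (ii), we get $\E_\theta[1-K(A_G|G)]\le2\delta^2$. Hence $K(A_G|G)<1-\delta$ has $\Prob_\theta$-probability at most $2\delta$, and
\begin{equation}
\sum_g\nu(g)\tilde r_\theta(g)\ge1-3\delta.\label{eq:mass}
\end{equation}

We next choose the table. Let $N=2^R$ be the least power of two with $N\ge e^{4t+2b}$. Let $M$ be the least power of two with $M\ge e^{2a}\delta^{-4}\ln(2N|\Theta||\mathcal Y|)$. Draw the entries i.i.d.\ from $\nu$, and consider the conditions
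\begin{align}
\frac1M\sum_w\tilde r_\theta(g_{i,w})&\ge1-4\delta&&\text{for all }\theta,i,\label{eq:row}\\
\frac1{NM}\sum_{i,w}\tilde r_\theta(g_{i,w})\frac{K(y|g_{i,w})\mathbf 1\{y\in A_{g_{i,w}}\}}{P_\theta(y)}&\le1+\delta&&\text{for all }\theta,y.\label{eq:all}
\end{align}
The summands in \eqref{eq:row} lie in $[0,e^a/\delta]$, and their mean is bounded below in \eqref{eq:mass}. The summands in \eqref{eq:all} lie in $[0,e^{a+2t+b}/\delta]$ by (iii), and have mean at most $1$ by \eqref{eq:mix}. By Hoeffding's inequality, each condition fails with probability at most
\[
\exp(-2M\delta^4e^{-2a})\le(2N|\Theta||\mathcal Y|)^{-2}.
\]
There are at most $2N|\Theta||\mathcal Y|$ conditions, so some table satisfies all of them.

For this table the encoder is well defined by \eqref{eq:row}, and it only selects entries with $K(A_g|g)\ge1-\delta$. The probability of the output $y$ is therefore at most
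\[
\frac{1+\delta}{(1-4\delta)(1-\delta)}P_\theta(y)\le(1+8\delta)P_\theta(y).
\]
\end{IEEEproof}

\section{$P$ is a distribution over $[0,1]^d$ with a H\"older log-pdf}\label{sec:smooth}

We now represent $\mathcal P$ locally as an exponential family, with one intensity for each scale.

\begin{defn}[Dyadic features]
A level-$j$ cube is a dyadic cube of side $2^{-j}$. There are $m_j=2^{jd}$ of them in $[0,1]^d$. Put $\gamma=\min(\beta,1)$, and let $j_0,J,j_1$ be the least integers with
\[
m_{j_0}\ge\rho_n,\qquad m_J\ge n,\qquad2^{-\gamma j_1}\le n^{-2}.
\]
Then $j_0<J<j_1=O(\log n)$ and $J-j_0\asymp\log n$. Put $\eta=2^{-\beta j_0}$, so that $n\eta^2\asymp m_{j_0}\asymp\rho_n$.

Let $\mathcal I_j$ be the set of pairs $k=(Q,\alpha)$, where $Q$ is a level-$j$ cube and $\alpha$ is a multi-index of order at most $\lceil\beta\rceil$. With $x_Q$ the lower corner of $Q$, define
\[
\varphi_k(x)=\mathbf 1\{x\in Q\}\big(1+(2^j(x-x_Q))^\alpha\big).
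\]
On $Q$, these functions take values in $[1,2]$ and form a basis of the polynomials of degree at most $\lceil\beta\rceil$. Sums over $k$ range over $\mathcal I_{j_0}\cup\cdots\cup\mathcal I_{j_1}$. Finally, $\mathcal X$ denotes the set of centers of the level-$j_1$ cubes.
\end{defn}

The last assertion of the next lemma is the reason that the parity of $d$ matters when $\beta=d/2$.

\begin{lem}\label{lem:expand}
Suppose $\|u\|_\beta\lesssim1$ and $\|u\|_\infty\lesssim\eta$. Then $u=\sum_k\theta_k\varphi_k$ on $\mathcal X$, where $|\theta_k|\le C_02^{-j\beta}$ for $k\in\mathcal I_j$ and $C_0$ is a constant. In particular,
\[
e_j:=2^{2j\beta}m_j^{-1}\sum_{k\in\mathcal I_j}\theta_k^2\lesssim1.
\]
If $\beta$ is an integer, then moreover $\sum_je_j\lesssim1$.
\end{lem}

\begin{IEEEproof}
Let $\Pi_j$ be the $L^2$ projection onto the functions that are polynomials of degree at most $\lceil\beta\rceil$ on each level-$j$ cube. By scaling, $\Pi_j$ is bounded in the supremum norm uniformly in $j$. Taylor's theorem then gives $\|u-\Pi_ju\|_\infty\lesssim2^{-j\beta}$.

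Put $u_{j_0}=\Pi_{j_0}u$, and $u_j=\Pi_ju-\Pi_{j-1}u$ for $j_0<j<j_1$. Let $u_{j_1}$ be constant on level-$j_1$ cubes and agree with $u-\Pi_{j_1-1}u$ on $\mathcal X$. Then $u=\sum_ju_j$ on $\mathcal X$, and $\|u_j\|_\infty\lesssim2^{-j\beta}$. Write $u_j=\sum_{k\in\mathcal I_j}\theta_k\varphi_k$. Equivalence of norms on polynomials of bounded degree gives $|\theta_k|\lesssim2^{-j\beta}$ and $e_j\lesssim2^{2j\beta}\|u_j\|_{L^2}^2$.

Now let $\beta$ be an integer. Then $u$ has bounded weak derivatives up to order $\beta$. By the Sobolev extension theorem \cite{brenner}, it extends to $\mathbb R^d$ with Fourier transform satisfying $\int(1+|\xi|)^{2\beta}|\hat u(\xi)|^2d\xi\lesssim1$. The Bramble--Hilbert lemma \cite{brenner} states that
\[
\|v-\Pi_jv\|_{L^2}\lesssim2^{-j(\beta+1)}\max_{|\alpha|=\beta+1}\|\partial^\alpha v\|_{L^2}.
\]
Apply it to the part of $u$ with frequencies $|\xi|\le2^j$, and apply $\|v-\Pi_jv\|_{L^2}\le\|v\|_{L^2}$ to the other part. This gives
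\begin{align*}
\sum_j2^{2j\beta}\|u-\Pi_ju\|_{L^2}^2
&\lesssim\int\sum_j2^{2j\beta}\min(1,2^{-j}|\xi|)^{2\beta+2}\,|\hat u(\xi)|^2d\xi\\
&\lesssim\int|\xi|^{2\beta}|\hat u(\xi)|^2d\xi\lesssim1.
\end{align*}
Hence $\sum_{j_0<j<j_1}e_j\lesssim1$. The two end levels contribute $O(1)$ each.
\end{IEEEproof}

We use the distance $\|\ln f-\ln f'\|_\infty$ on $\mathcal P$. By the Kolmogorov--Tikhomirov bound \cite[Theorem 2.7.1]{vw}, for $0<\tau<1$ the class $\mathcal P$ contains a $\tau$-net of size $\exp(O(\tau^{-d/\beta}))$. Fix such an $\eta$-net $\mathcal N_0$ and such an $n^{-2}$-net $\mathcal N_1$.

For $f\in\mathcal P$, let $q_f$ be the pmf over $\mathcal X$ proportional to $f$. Since $|\ln f(x)-\ln f(y)|\lesssim|x-y|^\gamma$, spreading $q_f$ uniformly over the level-$j_1$ cubes gives a pdf equal to $fe^{O(n^{-2})}$. Suppose $f'\in\mathcal N_1$ is within $\eta$ of $f_0\in\mathcal N_0$. Then $q_{f'}=q_{f_0}e^u$ on $\mathcal X$, where $u$ differs from $\ln f'-\ln f_0$ by a constant of size $O(n^{-2})$. Lemma \ref{lem:expand} applies to $u$ and gives a vector $\theta(f')$. Thus each $f_0\in\mathcal N_0$ defines an exponential family with
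\[
\mathcal Y=\mathcal X^n,\qquad\mu=q_{f_0}^{\otimes n},\qquad Z_k(y)=\sum_{i=1}^n\varphi_k(y_i),\qquad P_{\theta(f')}=q_{f'}^{\otimes n},
\]
where $\Theta$ consists of the vectors $\theta(f')$ for all such $f'$.

\begin{defn}[Multiscale scheme]\label{def:multi}
Given a target length $\ell\in[\rho_n,\Phi_n]$, assign to every $k\in\mathcal I_j$ the intensity
\[
p_j=\frac{\omega_j\,n\,2^{-2j\beta}}\ell+2C_02^{-j\beta},\qquad
\omega_j=\begin{cases}
(1+j-j_0)^2,&\beta>d/2,\\
1,&\beta=d/2,\ d\text{ even},\\
\log n,&\beta=d/2,\ d\text{ odd},\\
(1+|j-J|)^2,&\beta<d/2.
\end{cases}
\]
\begin{enumerate}
\item Encoder:
\begin{enumerate}
\item Find $f'\in\mathcal N_1$ within $n^{-2}$ of $f$, and $f_0\in\mathcal N_0$ within $\eta$ of $f'$.
\item Send the index of $f_0$, using $O(\eta^{-d/\beta})=O(\rho_n)$ bits.
\item Run the encoder of Definition \ref{def:poisson} for the family of $f_0$, with input $\theta(f')$.
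\end{enumerate}
\item Decoder:
\begin{enumerate}
\item Read $f_0$, and run the decoder of Definition \ref{def:poisson} to obtain $Y\in\mathcal X^n$.
\item Independently for each $i$, output a uniform point $X_i$ of the level-$j_1$ cube centered at $Y_i$.
\end{enumerate}
\end{enumerate}
\end{defn}

After a small correction, this scheme achieves the upper bound in \eqref{eq:main} with exact samples.

\begin{thm}\label{thm:upper}
For every $d,\beta,B$ there is a constant $C$ such that, for all large $n$ and all $R\ge0$,
\[
L_n^*(R,0)\le C\Big(\rho_n+\frac{\Phi_n^2}{\Phi_n+R}\Big).
\]
\end{thm}

We need two more lemmas. The first supplies the correction.

\begin{lem}\label{lem:exact}
Suppose a scheme uses $\ell'$-bit messages. Suppose that for every $f\in\mathcal P$, its output pdf $\pi_f$ is constant on the level-$j_1$ cubes of $[0,1]^{dn}$ and satisfies $\pi_f\le(1+C/n)f^{\otimes n}$. Then there is an exact scheme with the same common randomness and expected length at most $\ell'+O(\log n)$.
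\end{lem}

\begin{IEEEproof}
On each level-$j$ cube of $[0,1]^{dn}$, let $F_j$ equal the infimum of $f^{\otimes n}$ over that cube. Then $F_j$ increases with $j$, and $F_j\ge f^{\otimes n}\exp(-O(n2^{-\gamma j}))$. Hence $\int(f^{\otimes n}-F_j)\lesssim n2^{-\gamma j}$. With $\lambda=(1+C/n)^{-1}$,
\[
f^{\otimes n}=\lambda\pi_f+(F_{j_1}-\lambda\pi_f)+\sum_{j>j_1}(F_j-F_{j-1}),
\]
and every term is nonnegative.

Independently of $S$, the encoder picks a term with probability equal to its integral. One bit tells the decoder whether it is the first term, in which case the given scheme is run. Any other term is constant on the cubes of some level $j\ge j_1$. The encoder then draws a cube according to that term, and sends $j$ in unary followed by the $ndj$ bits of the cube. The decoder outputs a uniform point of the cube. The output has pdf $f^{\otimes n}$, and the extra expected length is of order at most
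\[
1+(1-\lambda)nj_1+\sum_{j>j_1}n^2j2^{-\gamma j}\lesssim\log n.
\]
\end{IEEEproof}

\begin{lem}\label{lem:conc}
There is a constant $C_1$ such that, for every $f_0\in\mathcal N_0$ and $\theta\in\Theta$, the set
\[
\mathcal Y_0=\Big\{y:\sum_{k\in\mathcal I_j}(Z_k(y)-\bar Z_k)^2\le C_1n\text{ for all }j\in[j_0:j_1]\Big\}
\]
satisfies $P_\theta(\mathcal Y_0)\ge1-n^{-2}$.
\end{lem}

\begin{IEEEproof}
We use the following case of Talagrand's inequality \cite{bousquet}. Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ centered vectors with $|\xi_i|\le A$ and covariance of operator norm at most $v$. Then, with probability at least $1-e^{-x}$,
\[
\Big|\sum_i\xi_i\Big|\le2\E\Big|\sum_i\xi_i\Big|+\sqrt{2nvx}+2Ax.
\]
Apply it under $P_\theta$ to the vectors $(\varphi_k(Y_i))_{k\in\mathcal I_j}$ minus their means. Each level-$j$ cube has probability $\asymp1/m_j$ and carries $O(1)$ features. Hence $A\lesssim1$, $v\lesssim1/m_j$ and $\E|\sum_i\xi_i|\lesssim\sqrt n$.

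Take $x=3\ln n\lesssim m_{j_0}$ and a union bound over the $O(\log n)$ levels. With probability at least $1-n^{-2}$, we get $\sum_{k\in\mathcal I_j}(Z_k-\E_\theta Z_k)^2\lesssim n$ for all $j$. Finally, $\bar Z_k\asymp n/m_j$ and $\E_\theta Z_k=(1+O(\eta))\bar Z_k$, so
\[
\sum_{k\in\mathcal I_j}(\E_\theta Z_k-\bar Z_k)^2\lesssim n^2\eta^2/m_j\lesssim n.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
We verify the conditions of Theorem \ref{thm:poisson} for Definition \ref{def:multi}, with
\[
\delta=1/n,\qquad s=\min\Big(1,\frac\beta{2d}\Big),\qquad a\lesssim\ell,\qquad b\lesssim\Phi_n^2/\ell.
\]
Condition (ii) is Lemma \ref{lem:conc}. Write $q=q_{f_0}$ and $q_{f'}=qe^u$. In all four cases, Lemma \ref{lem:expand} gives $\sum_je_j/\omega_j\lesssim1$. Therefore
\begin{equation}
\sum_k\frac{\bar Z_k\theta_k^2}{p_k}\lesssim\sum_j\frac{n2^{-2j\beta}e_j}{p_j}\le\ell\sum_j\frac{e_j}{\omega_j}\lesssim\ell.\label{eq:energy}
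\end{equation}

Consider condition (i). Let $v=\sum_k\theta_k^2\varphi_k/p_k$. Then $0\le v\lesssim\sum_j2^{-j\beta}\lesssim1$, and $n\E_qv\lesssim\ell$ by \eqref{eq:energy}. Since $\E_qe^u=1$, we have $\E_qe^{2u}=1+\E_q(e^u-1)^2=1+O(\eta^2)$. The left side of (i) is thus
\[
(\E_qe^{2u+v})^n\le(1+C\eta^2+C\E_qv)^n\le e^{O(\ell)}.
\]

Consider the bound on $D(y)$ in (iii), for $y\in\mathcal Y_0$. From $x^s\le1+s(x-1)$ we get $h(x)\le(x-1)^2$. By the definition of $\mathcal Y_0$, level $j$ therefore contributes $O(p_jm_j)$ to $D(y)$.

For $j>J$, we use the bound $h(x)\le x^{1+s}+1$ instead. Each $Z_k$ is either zero or at least one, so
\[
\sum_{k\in\mathcal I_j}Z_k^{1+s}\le\sum_{k\in\mathcal I_j}Z_k^2\lesssim n+n^2/m_j\lesssim n.
\]
Such a level therefore contributes $O(p_jn(m_j/n)^s)$. Let $V_j=m_j$ for $j\le J$, and $V_j=m_J2^{(j-J)\beta/2}$ for $j>J$. We obtain
\begin{equation}
D(y)\lesssim\sum_jp_jV_j\lesssim\frac n\ell\sum_j\omega_j2^{-2j\beta}V_j+\sum_j2^{-j\beta}V_j.\label{eq:D}
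\end{equation}
The sequence $2^{-2j\beta}V_j$ equals $2^{j(d-2\beta)}$ up to $j=J$, and decays geometrically afterwards. Hence
\[
n\sum_j\omega_j2^{-2j\beta}V_j\lesssim\begin{cases}
n2^{j_0(d-2\beta)},&\beta>d/2,\\
n\,\omega_J\log n,&\beta=d/2,\\
n2^{J(d-2\beta)},&\beta<d/2,
\end{cases}
\]
which is of order $\Phi_n^2$ in each case. The last sum in \eqref{eq:D} is $O(n^{1-\beta/d})$ for $\beta<d$, and $O(\log n)$ otherwise. Since $n^{1-\beta/d}\le\rho_n$ for $\beta\ge d/2$, this sum is always $O(\Phi_n)$. As $\ell\le\Phi_n$, we conclude that $D(y)\lesssim\Phi_n^2/\ell$.

Consider the likelihood bound in (iii). The function $h$ is convex, with $h(1)=h'(1)=0$ and $h''\ge s/2$ on $(0,2]$. Hence $h(x)\gtrsim\min((x-1)^2,|x-1|)$, and so
\[
|\tau|\,|x-1|\lesssim\tau^2+h(x)\qquad\text{for }|\tau|\le1,\ x\ge0.
\]
It follows that
\begin{align*}
\ln\frac{\mu(y)}{P_\theta(y)}&=-n\E_qu-\sum_k\theta_k(Z_k(y)-\bar Z_k)\\
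&\overset{(a)}\le Cn\eta^2+C\sum_k\frac{\bar Z_k\theta_k^2}{p_k}+CD(y)\overset{(b)}\lesssim\frac{\Phi_n^2}\ell.
\end{align*}
For $(a)$, we used $-\E_qu=\E_q(e^u-1-u)\lesssim\eta^2$, and the preceding inequality with $\tau=\theta_k/p_k$ and $x=Z_k/\bar Z_k$. For $(b)$, we used \eqref{eq:energy} and $\rho_n\le\ell\le\Phi_n$.

The quantity $\log(|\Theta||\mathcal Y|)$ is at most polynomial in $n$. By Theorem \ref{thm:poisson}, the multiscale scheme thus uses $O(\ell)$ message bits and at most $C_2\Phi_n^2/\ell$ shared bits, for a constant $C_2\ge1$. Its output pdf is at most $(1+8/n)e^{O(1/n)}f^{\otimes n}$. Lemma \ref{lem:exact} turns it into an exact scheme with expected length $O(\ell)$.

If $R\ge C_2\Phi_n$, take $\ell=\max(\rho_n,C_2\Phi_n^2/R)$. Otherwise take $\ell=\Phi_n$, and let the encoder generate and transmit the required random bits, for a total of $O(\Phi_n)$ bits. Both choices give the stated bound.
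\end{IEEEproof}

\section{$P$ is a random perturbation of the uniform distribution}\label{sec:lower}

We show that Theorem \ref{thm:upper} is tight by giving the encoder a random pdf close to $1$.

\begin{thm}\label{thm:lower}
For every $d,\beta,B$ and $\epsilon\in[0,1)$ there is a constant $c>0$ such that, for all large $n$ and all $R\ge0$,
\[
L_n^*(R,\epsilon)\ge c\Big(\rho_n+\frac{\Phi_n^2}{\Phi_n+R}\Big).
\]
\end{thm}

\begin{example}\label{exa:lip}
Let $\beta=1$, so that $\ln f$ is Lipschitz. Table \ref{tab:lip} lists the orders given by Theorems \ref{thm:upper} and \ref{thm:lower}. Common randomness saves at most a constant factor on the interval, a factor of order $\sqrt{\log n}$ on the square, and a power of $n$ on the cube.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$d$&Length for $R=0$&Length for unlimited $R$&$R$ needed for the latter order\\
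\hline
1&$n^{1/3}$&$n^{1/3}$&$0$\\
2&$\sqrt{n\log n}$&$\sqrt n$&$\sqrt n\log n$\\
3&$n^{2/3}$&$n^{3/5}$&$n^{11/15}$\\
\hline
\end{tabular}
\medskip
\caption{\label{tab:lip}Growth rates for Example \ref{exa:lip}.}
\end{table}

For the rest of this section, fix a scheme with error $\epsilon$ and $\ell=\sup_f\E(L(W))<\infty$. Put $V=(S,W)$. Suppose the input is a finitely valued function of a random variable $\sigma$ that is independent of $S$. Then $\sigma$ and $X^n$ are conditionally independent given $V$. By Kraft's inequality,
\begin{equation}
I(\sigma;V)=I(\sigma;W|S)\le H(W|S)\le\ell,\qquad H(V)\le\ell+R.\label{eq:info}
\end{equation}

The inputs are built from one bump. Fix a nonzero smooth $\psi$ with compact support in $(0,1)^d$ and $|\psi|\le1$. Take it odd under $x_1\mapsto1-x_1$, and nonnegative for $x_1<1/2$. For a level-$j$ cube $Q$, put $\psi_Q(x)=\psi(2^j(x-x_Q))$. We use two standard facts.

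First, $\|uv\|_\beta\lesssim\|u\|_\beta\|v\|_\beta$. By the power series of $\ln(1+u)$, we thus have $1+u\in\mathcal P$ whenever $\int u=0$ and $\|u\|_\beta$ is below a small constant.

Second, let $u_j=2^{-j\beta}\sum_Q\pm\psi_Q$, summed over the level-$j$ cubes with arbitrary signs. Its derivatives of order $i\le\beta'+1$ are $O(2^{j(i-\beta)})$. For $|\alpha|=\beta'$, this gives
\[
|\partial^\alpha u_j(x)-\partial^\alpha u_j(y)|\lesssim2^{-j(\beta-\beta')}\min(1,2^j|x-y|).
\]
Hence $\|u_j\|_\beta\lesssim1$. If $\beta$ is not an integer, these bounds sum over $j$ to $O(|x-y|^{\beta-\beta'})$. In that case $\|\sum_ju_j\|_\beta\lesssim1$ for any finite set of levels.

The term $\rho_n$ comes from the usual packing argument.

\begin{lem}\label{lem:fano}
We have $\ell\gtrsim\rho_n$.
\end{lem}

\begin{IEEEproof}
Let $j$ be a level with $m_j\ge8$. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov}, there are at least $2^{m_j/8}$ sign vectors $\zeta\in\{\pm1\}^{m_j}$ at pairwise Hamming distance at least $m_j/8$. For small $c$, the pdfs $1+c2^{-j\beta}\sum_Q\zeta_Q\psi_Q$ lie in $\mathcal P$. Any two of them satisfy $\int\sqrt{ff'}\le\exp(-c'2^{-2j\beta})$, for a constant $c'>0$.

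Choose the largest $j$ with $m_j\le c'n2^{-2j\beta}$, so that $m_j\asymp\rho_n$. From $n$ true samples, maximum likelihood identifies the pdf with error probability at most $2^{m_j}e^{-m_j}=o(1)$. From the output of the scheme, it therefore succeeds with probability at least $1-\epsilon-o(1)$. For a uniformly chosen input, Fano's inequality and \eqref{eq:info} give $\ell\ge(1-\epsilon-o(1))m_j/8-1$.
\end{IEEEproof}

For the second term, let $m=m_J\in[n,2^dn]$, and call the level-$J$ cubes \emph{cells}. For a function $u$, let $\bar u\in\mathbb R^m$ be its vector of cell averages. From now on $\sigma\sim N(0,I_m)$, with coordinates indexed by the cells.

\begin{lem}\label{lem:width}
Let $\beta\le d/2$. There is a finite set $\mathcal U$ of functions $u$ with $1+u\in\mathcal P$ and $\|u\|_\infty\lesssim\eta$, such that
\[
\E\max_{u\in\mathcal U}\langle\sigma,\bar u\rangle\gtrsim\Phi_n.
\]
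\end{lem}

\begin{IEEEproof}
Let $Q$ have level $j<J$, and split it in half along the first coordinate. Let $\chi_Q\in\mathbb R^m$ equal $\sqrt{m_j/m}$ on the cells of the lower half, $-\sqrt{m_j/m}$ on those of the upper half, and zero elsewhere. These Haar vectors are orthonormal. Hence $\zeta_Q=\operatorname{sign}\langle\sigma,\chi_Q\rangle$ are independent uniform signs.

We have $\langle\bar\psi_Q,\chi_Q\rangle=\|\psi\|_{L^1}\sqrt{m/m_j}$ and $|\bar\psi_Q|^2\le m/m_j$. With $\kappa=\sqrt{2/\pi}\,\|\psi\|_{L^1}$, it follows that
\[
\E\big[\zeta_Q\langle\sigma,\bar\psi_Q\rangle\big]=\kappa\sqrt{m/m_j},\qquad\E\langle\sigma,\bar\psi_Q\rangle^2\le m/m_j.
\]

We take $\mathcal U$ to be the set of possible values of the random function
\[
u=\lambda\sum_{j\in\mathcal J}2^{-j\beta}\sum_{Q\text{ of level }j}a_Q\zeta_Q\psi_Q.
\]
Here $\lambda\in(0,1]$, $\mathcal J\subseteq[j_0:J-1]$, and $a_Q\in\{0,1\}$ are functions of the signs with $\Prob(a_Q=0)\le\kappa^2/4$. Then $\int u=0$ and $\|u\|_\infty\lesssim\eta$. By the Cauchy--Schwarz inequality, $\E[a_Q\zeta_Q\langle\sigma,\bar\psi_Q\rangle]\ge(\kappa/2)\sqrt{m/m_j}$. Therefore
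\begin{equation}
\E\langle\sigma,\bar u\rangle\ge\frac\kappa2\lambda\sqrt m\sum_{j\in\mathcal J}2^{j(d/2-\beta)}.\label{eq:width}
\end{equation}
It remains to make the right side of order $\Phi_n$ while keeping $\|u\|_\beta$ small.

If $\beta<d/2$, take $\mathcal J=\{J-1\}$. If $\beta=d/2$ and $d$ is odd, then $\beta$ is not an integer, and we take $\mathcal J=[j_0:J-1]$. In both cases, $a_Q=1$ and a small constant $\lambda$ suffice, by the two facts above.

Now let $\beta=d/2$ be an integer. Take $\mathcal J=[j_0:J-1]$ and $N=|\mathcal J|\asymp\log n$. Define the partial sums
\[
v_j=\sum_{j_0\le i<j}2^{-i\beta}\sum_{Q\text{ of level }i}\zeta_Q\psi_Q.
\]
Let $A$ be a large constant. For $Q$ of level $j$, set $a_Q=1$ exactly when the following holds for every $i\in[j_0:j]$ and $|\alpha|=\beta$: we have $|\partial^\alpha v_i|\le A\sqrt N$ throughout the level-$i$ cube containing $Q$.

Fix $x\in Q$ and $|\alpha|=\beta$. The sequence $(\partial^\alpha v_i(x))_i$ has independent centered increments of size $O(1)$. The gradient of $\partial^\alpha v_i$ is $O(2^i)$, so $\partial^\alpha v_i$ varies by $O(1)$ over a level-$i$ cube. Thus $a_Q=0$ forces $\max_i|\partial^\alpha v_i(x)|\ge A\sqrt N/2$ for some $\alpha$. By Kolmogorov's maximal inequality, this has probability $O(A^{-2})$. We fix $A$ so that the probability is at most $\kappa^2/4$.

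At any point $x$, the levels whose cube containing $x$ has $a_Q=1$ form an interval $[j_0:j^*]$. For $|\alpha|=\beta$, we therefore have
\[
|\partial^\alpha u(x)|=\lambda|\partial^\alpha v_{j^*+1}(x)|\le\lambda(A\sqrt N+C).
\]
The derivatives of lower order are $O(\lambda)$, by geometric summation. Taking $\lambda=c/\sqrt N$ with small $c$ ensures $1+u\in\mathcal P$. The right side of \eqref{eq:width} is then of order $\sqrt{mN}\asymp\sqrt{n\log n}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
For $\beta>d/2$, the claim is Lemma \ref{lem:fano}. Assume $\beta\le d/2$. Let $u_\sigma\in\mathcal U$ maximize $\langle\sigma,\bar u\rangle$, and give the encoder the input $1+u_\sigma$. For each cell $Q$, define the centered occupancy indicator
\[
T_Q(X^n)=\mathbf 1\{X_i\in Q\text{ for some }i\}-\big(1-(1-1/m)^n\big).
\]
We show that $\langle\sigma,T\rangle$ must often be of order $\Phi_n$. We then bound it from above by conditioning on $V$.

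Consider first true samples of $1+u_\sigma$. By Taylor's theorem,
\[
\E[T_Q|\sigma]=\Big(1-\frac1m\Big)^n-\Big(1-\frac{1+(\bar u_\sigma)_Q}m\Big)^n=\kappa'(\bar u_\sigma)_Q+O(\eta^2),
\]
where $\kappa'=(n/m)(1-1/m)^{n-1}\ge2^{-d}/e$. Hence
\[
\langle\sigma,T\rangle=\kappa'\max_{u\in\mathcal U}\langle\sigma,\bar u\rangle+O\Big(\eta^2\sum_Q|\sigma_Q|\Big)+\big\langle\sigma,T-\E[T|\sigma]\big\rangle.
\]
The maximum has mean $\gtrsim\Phi_n$ by Lemma \ref{lem:width}. It is $O(\eta\sqrt m)$-Lipschitz in $\sigma$, so its variance is $O(\rho_n)$ by the Gaussian Poincar\'e inequality. The second term has mean absolute value $O(\rho_n)$. For the third term, moving one sample from a cell $Q$ to a cell $Q'$ changes $\langle\sigma,T\rangle$ by at most $|\sigma_Q|+|\sigma_{Q'}|$. By the Efron--Stein inequality, its conditional variance is $O(|\sigma|^2)$, so its second moment is $O(n)$. Since $\rho_n+\sqrt n=o(\Phi_n)$, true samples satisfy
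\begin{equation}
\Prob\big(\langle\sigma,T\rangle\ge c\Phi_n\big)=1-o(1).\label{eq:ideal}
\end{equation}

Next we discard the outputs to which the scheme gives too much mass. Let $U$ be the uniform distribution over $[0,1]^{dn}$. Let $\bar P$ be the output law of the scheme, averaged over $\sigma$. For $t>0$, the Hahn decomposition of $e^tU-\bar P$ gives a set $\Omega$ with $\bar P\le e^tU$ on $\Omega$ and $\bar P\ge e^tU$ on $\Omega^c$. In particular $U(\Omega^c)\le e^{-t}$. By the Cauchy--Schwarz inequality, true samples of $1+u$, with $u\in\mathcal U$, fall in $\Omega^c$ with probability at most
\[
\big(e^{-t}(1+\|u\|_{L^2}^2)^n\big)^{1/2}.
\]
This is $o(1)$ if we take $t=C\rho_n$ with $C$ large. Together with \eqref{eq:ideal}, the event $\{X^n\in\Omega,\ \langle\sigma,T\rangle\ge c\Phi_n\}$ has probability $1-o(1)$ for true samples. For the output of the scheme, it therefore has probability at least $1-\epsilon-o(1)$. From here on, $X^n$ denotes that output. We have shown
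\begin{equation}
\E\big[|\langle\sigma,T\rangle|\,\mathbf 1\{X^n\in\Omega\}\big]\gtrsim\Phi_n.\label{eq:large}
\end{equation}

For each value $v$ with $p(v)=\Prob(V=v)>0$, define
\[
\Sigma_v=\E[\sigma\sigma^\top|V=v],\qquad\Gamma_v=\E[TT^\top\mathbf 1\{X^n\in\Omega\}|V=v].
\]
By conditional independence,
\[
\E[\langle\sigma,T\rangle^2\mathbf 1\{X^n\in\Omega\}|V=v]=\operatorname{tr}(\Sigma_v\Gamma_v).
\]
We bound the large eigenvalues of $\Sigma_v$ using the communication alone. We bound those of $\Gamma_v$ using the communication and the common randomness together.

Consider $\Sigma_v$, with eigenvalues $\lambda_1,\ldots,\lambda_m$. Let $\Delta_v$ be the relative entropy, in nats, of the law of $\sigma$ given $V=v$ with respect to $N(0,I_m)$. Then
\begin{equation}
\Delta_v\overset{(a)}\ge\frac12\sum_i(\lambda_i-1-\ln\lambda_i)\overset{(b)}\ge\frac14\sum_i(\lambda_i-2)_+.\label{eq:sigma}
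\end{equation}
Here $(a)$ holds because the centered Gaussian maximizes differential entropy for a given second moment matrix. For $(b)$, the function $\lambda-1-\ln\lambda$ is nonnegative and convex, with slope $1/2$ at $\lambda=2$. By \eqref{eq:info}, we have $\E\Delta_V\le\ell$.

Consider $\Gamma_v$. Under $U$, the variables $T_Q$ have mean zero. They are also negatively associated \cite{dr}, which implies $\E_Ue^{\langle z,T\rangle}\le\prod_Q\E_Ue^{z_QT_Q}$ when all the $z_Q$ have the same sign. By Hoeffding's lemma, this product is at most $e^{|z|^2/8}$. For a general $z$, we split it into its positive and negative parts and apply the Cauchy--Schwarz inequality, obtaining $\E_Ue^{\langle z,T\rangle}\le e^{|z|^2/4}$.

Now let $|z|=1$. Applying this bound to $gz$ and averaging over $g\sim N(0,1)$ gives $\E_Ue^{\langle z,T\rangle^2/2}\le\sqrt2$. On $\Omega$, the law of $X^n$ given $V=v$ is at most $\bar P/p(v)\le e^tU/p(v)$. Hence
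\[
z^\top\Gamma_vz\le\int_0^\infty\min\Big(1,\frac{\sqrt2\,e^{t-x/2}}{p(v)}\Big)dx\le2t+2\ln\frac1{p(v)}+3.
\]
By \eqref{eq:info} and Lemma \ref{lem:fano}, the operator norm of $\Gamma_V$ satisfies
\begin{equation}
\E\|\Gamma_V\|\lesssim\rho_n+\ell+R\lesssim\ell+R.\label{eq:gamma}
\end{equation}

Since $|T_Q|\le1$, we have $\operatorname{tr}\Gamma_v\le m$. Computing the trace in an eigenbasis of $\Sigma_v$ and using \eqref{eq:sigma},
\[
\operatorname{tr}(\Sigma_v\Gamma_v)\le2\operatorname{tr}\Gamma_v+\|\Gamma_v\|\sum_i(\lambda_i-2)_+\le2m+4\Delta_v\|\Gamma_v\|.
\]
Combining this with \eqref{eq:large}, \eqref{eq:gamma} and the Cauchy--Schwarz inequality,
\[
\Phi_n\lesssim\E\sqrt{\operatorname{tr}(\Sigma_V\Gamma_V)}\le\sqrt{2m}+2\sqrt{\E\Delta_V\cdot\E\|\Gamma_V\|}\lesssim\sqrt n+\sqrt{\ell(\ell+R)}.
\]
Since $\sqrt n=o(\Phi_n)$, we obtain
\[
\ell(\ell+R)\gtrsim\Phi_n^2.
\]
If $\ell\le\Phi_n$, this gives $\ell\gtrsim\Phi_n^2/(\Phi_n+R)$. If $\ell>\Phi_n$, the same bound is immediate. Adding the bound of Lemma \ref{lem:fano} completes the proof.
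\end{IEEEproof}

\section{Conclusion and Discussion}

We determined, up to constant factors, the cost of multiple-output channel simulation for pdfs over $[0,1]^d$ whose logarithm lies in a H\"older ball. Up to constants, an expected length $\ell$ is achievable with $R$ shared bits exactly when $\ell\gtrsim\rho_n$ and $\ell(\ell+R)\gtrsim\Phi_n^2$. The second condition follows from the first when $\beta>d/2$, and is a further restriction when $\beta\le d/2$. Requiring exact samples does not change the order of the length.

Several questions remain. First, we have not determined the leading constants or their dependence on $d$ and $B$. Second, the table in Definition \ref{def:poisson} comes from random coding and is exponentially large, and we do not know an efficient scheme with the same growth rates. Third, our upper bound uses both smoothness and positivity. It does not cover densities that may vanish, or the non-increasing densities of \cite{choili}, which may have jumps.

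\begin{thebibliography}{99}
\bibitem{bsst} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 10, 2002.
\bibitem{winter} A. Winter, ``Compression of sources of probability distributions and density operators,'' arXiv:quant-ph/0208131, 2002.
\bibitem{wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 2, 1975.
\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\bibitem{bdhsw} C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, and A. Winter, ``The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{kle} G. R. Kumar, C. T. Li, and A. El Gamal, ``Exact common information,'' in \emph{Proc. IEEE ISIT}, 2014.
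\bibitem{yutan} L. Yu and V. Y. F. Tan, ``Exact channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 5, 2020.
\bibitem{yu} L. Yu, ``Exact common information and exact channel synthesis for correlated discrete sources,'' arXiv:2609.24120, 2026.
\bibitem{choili} C. F. Choi and C. T. Li, ``Multiple-output channel simulation and lossy compression of probability distributions,'' arXiv:2105.01045, 2021.
\bibitem{kobus} S. Kobus, T.-Y. Tung, and D. G\"und\"uz, ``Universal sample coding,'' in \emph{Advances in Neural Information Processing Systems}, vol. 37, 2024.
\bibitem{harsha} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 1, 2010.
\bibitem{sfrl} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, 2018.
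\bibitem{yangbarron} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol. 27, no. 5, 1999.
\bibitem{dudley} R. M. Dudley, \emph{Uniform Central Limit Theorems}. Cambridge University Press, 1999.
\bibitem{akt} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol. 4, 1984.
\bibitem{zhang} R. Zhang and C. De Sa, ``Poisson-minibatching for Gibbs sampling with convergence rate guarantees,'' in \emph{Advances in Neural Information Processing Systems}, vol. 32, 2019.
\bibitem{dyadic} C. T. Li and A. El Gamal, ``Distributed simulation of continuous random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 10, 2017.
\bibitem{cr} A. Chakrabarti and O. Regev, ``An optimal lower bound on the communication complexity of gap-Hamming-distance,'' \emph{SIAM J. Comput.}, vol. 41, no. 5, 2012.
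\bibitem{vidick} T. Vidick, ``A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem,'' \emph{Chicago J. Theoret. Comput. Sci.}, 2012.
\bibitem{brenner} S. C. Brenner and L. R. Scott, \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed. Springer, 2008.
\bibitem{vw} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{bousquet} O. Bousquet, ``A Bennett concentration inequality and its application to suprema of empirical processes,'' \emph{C. R. Math. Acad. Sci. Paris}, vol. 334, no. 6, 2002.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{dr} D. Dubhashi and D. Ranjan, ``Balls and bins: A study in negative dependence,'' \emph{Random Structures Algorithms}, vol. 13, no. 2, 1998.
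\end{thebibliography}

\end{document}
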